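\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear, open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{test}{Test Procedure}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}

\title{\textbf{An Elementary Proof of Asymptotically Exact FWER Control under Weak Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns simultaneous tests of Normal means when the correlation at lag $m$ is $o(1/\log m)$. Datta and Dey showed that the adjusted Bonferroni and Sidak procedures are asymptotically exact in this setting, using a Poisson limit theorem from extreme value theory. We prove their result, including the Poisson limit, from first principles in about a page. The proof consists of a telescoping sum, a linear regression and a union bound, and it estimates only univariate Normal probabilities. It needs no Normal comparison inequality, mixing condition or Stein equation. The generalized family-wise error rate, power and both-sided tests are covered as well.
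\end{abstract}

\section{Introduction}

When thousands of hypotheses are tested together, the test statistics are rarely independent. In genomic studies, for instance, nearby markers are correlated and distant ones much less so \citep{Proschan, StoreyTib}. It is then natural to ask whether a cutoff calibrated for independent statistics still yields the intended family-wise error rate (FWER).

The answer depends on how the correlations decay. \citet{DeyBhandari} show that the FWER of the Bonferroni method vanishes in the limit for Normal statistics whose correlations stay above a positive constant. \citet{DattaDey} consider correlations of order $o(1/\log m)$ at lag $m$. They prove that the FWERs of the Sidak procedure and of an adjusted Bonferroni procedure tend to the nominal level when the proportion of true nulls tends to one. The substance of their result is a Poisson limit for the number of statistics above the cutoff. They take this limit from \citet{Husler}, whose work extends the stationary theory begun by \citet{Berman}.

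Three routes to the Poisson limit are well established. The first, used by \citet{Husler} and \citet{Leadbetter}, checks the mixing conditions $D$ and $D'$ with the Normal comparison inequality and then applies a general limit theorem based on blocking. The second, due to \citet{HolstJanson}, combines the Stein--Chen method with a coupling obtained from a correlation inequality, and then estimates covariances of exceedance indicators. The third is the shortest that we know. It compares the count directly with a binomial variable through Piterbarg's extension of Berman's comparison inequality (\citealp[Theorem 1.2]{Piterbarg96}; see also \citealp[Proposition 1]{Piterbarg23}). To prove that inequality, one joins the covariance matrix to the identity by a path, differentiates the multivariate density along the path by the identity of \citet{Plackett}, and integrates by parts down to a sum of bivariate densities.

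Each route thus rests on a general theorem that has to be established first. The present work shows that none of these theorems is required. Regress the other statistics on one statistic $X_i$. The residuals are independent of $X_i$. With high probability, none of them is close enough to the cutoff for $X_i$ to move it across, even when $X_i$ itself exceeds the cutoff. Hence the rejection indicators can be exchanged, one by one, for independent coin tosses.

The limit theorems below are known, and our contribution is the proof. Its individual devices are classical. Exchanging variables one at a time is the method of \citet{Lindeberg}, and \citet{Freedman} and \citet{Serfling} treat dependent rare events sequentially. Studying the other indicators given one exceedance underlies \citet{HolstJanson}, which is the closest earlier argument in spirit. Regression on a large coordinate is common in Gaussian extreme value theory; see, e.g., \citet{Hsing}. The division into short and long lags goes back to \citet{Berman}.

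Section~\ref{sec2} sets out the model. Section~\ref{sec3} contains the main theorems and the idea of the proof. Sections~\ref{sec4} and~\ref{sec5} treat power and both-sided tests, and Section~\ref{sec6} offers some closing comments. The appendix holds the proofs; the central argument is all in Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec2}

Write $\phi$ and $\Phi$ for the standard Normal density and distribution function, and put $\tail=1-\Phi$. We observe a Gaussian vector $(X_1,\dots,X_n)$ with $X_i\sim N(\mu_i,1)$ and $\operatorname{Corr}(X_i,X_j)=\rho_{ij}$. As in \citet{DattaDey}, \textit{weak dependence} means that, for a sequence $(\rho_m)_{m\ge1}$ not depending on $n$,
\begin{equation}\label{wd}
|\rho_{ij}|\le\rho_{|i-j|}\quad(i\neq j),\qquad
\gamma:=\sup_{m\ge1}\rho_m<1,\qquad
\lim_{m\to\infty}\rho_m\log m=0 .
\end{equation}
Stationarity is not assumed. The correlations may have either sign, and the correlation matrix may be singular or change with $n$.

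Until Section~\ref{sec5}, we test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i>0$ for $1\le i\le n$. The true nulls are indexed by a set $\mathcal I_0$ of size $n_0$, and the false nulls by a set $\mathcal I_1$ of size $n_1$. The $k$-FWER is the probability of rejecting at least $k$ true nulls, and the FWER is the case $k=1$.

We shall use two bounds on the Normal tail. For $u>0$,
\begin{equation}\label{tails}
\tail(u+1)\le e^{-u}\,\tail(u)
\qquad\text{and}\qquad
\phi(u-1/u)\le e^2u\,\tail(u).
\end{equation}
The first follows by integrating $\phi(x+1)\le e^{-u}\phi(x)$ over $x\ge u$. The second holds because $\tail(u)\ge u^{-1}\phi(u+1/u)=u^{-1}e^{-2}\phi(u-1/u)$. Finally, for an integer $k\ge1$, let
\[
Q_k(\tau)=e^{-\tau}\sum_{s=0}^{k-1}\frac{\tau^s}{s!}\quad(0<\tau<\infty),
\qquad Q_k(0)=1,\qquad Q_k(\infty)=0 .
\]

\section{Main Results}\label{sec3}

Fix $\alpha\in(0,1)$, put $\beta=-\log(1-\alpha)$, and let $n>\beta$. \citet{DattaDey} study two single-step procedures.

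\begin{test}[Adjusted Bonferroni]\label{bon}
Use the cutoff $c_n=\Phi^{-1}(1-\beta/n)$ and reject those $H_{0i}$ with $X_i>c_n$.
\end{test}

\begin{test}[Sidak]\label{sid}
Use the cutoff $c_n=\Phi^{-1}\big((1-\alpha)^{1/n}\big)$ and reject those $H_{0i}$ with $X_i>c_n$.
\end{test}

Both are governed by the following limit theorem. The choice $S_n=\{1,\dots,d_n\}$ gives Theorem~3.1 of \citet{DattaDey}. Allowing other index sets costs nothing and lets us apply the result directly to $\mathcal I_0$.

\begin{theorem}\label{main}
For each $n$, let $S_n$ be a set of $d_n$ positive integers, and let $(X_i)_{i\in S_n}$ be a Gaussian vector with $N(0,1)$ marginals satisfying \eqref{wd}. Assume that $d_n\to\infty$ and $d_n\tail(u_n)\to\tau\in[0,\infty]$. Fix $k\ge1$ and denote the $k$-th largest coordinate of the vector by $M_n^k$. Then
\[
\lim_{n\to\infty}\PP(M_n^k\le u_n)=Q_k(\tau).
\]
\end{theorem}

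The idea for finite $\tau$ is as follows. Let $p=\tail(u_n)$. Exchanging $\ind\{X_i>u_n\}$ for an independent Bernoulli$(p)$ variable changes the probability in the theorem by the covariance of this indicator with a function of the other indicators. The covariance would be zero if the other $X_j$ were replaced by the residuals $X_j-\rho_{ij}X_i$. Apart from the negligible possibility that $|X_i|>u_n+1$, this replacement matters only if some residual is within $|\rho_{ij}|(u_n+1)$ of $u_n$. That event has probability $o(1)$ by a union bound, and \textit{it too is independent of $X_i$}. So each exchange costs $o(p)$, and all the exchanges together cost $o(d_np)=o(1)$.

Now return to the tests. For either cutoff, $n\tail(c_n)\to\beta$. If $n_0/n\to p_0\in(0,1]$, Theorem~\ref{main} applies with $S_n=\mathcal I_0$, $u_n=c_n$, $k=1$ and $\tau=p_0\beta$. Therefore
\[
FWER=1-\PP\Big(\max_{i\in\mathcal I_0}X_i\le c_n\Big)\longrightarrow 1-e^{-p_0\beta}.
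\]
This proves the next statement, which contains Theorem~3.2 of \citet{DattaDey}.

\begin{theorem}\label{fwer}
Assume \eqref{wd} and $n_0/n\to p_0\in(0,1]$. Then Test Procedures~\ref{bon} and~\ref{sid} satisfy
\[
\lim_{n\to\infty}FWER=1-(1-\alpha)^{p_0},
\]
wherever the true nulls are located. In particular, the limit is $\alpha$ when $n_0/n\to1$.
\end{theorem}

\begin{remark}\label{kfwer}
The procedure of \citet{LehmannRomano} has cutoff $\Phi^{-1}(1-k\alpha/n)$. Under the assumptions of Theorem~\ref{fwer}, its $k$-FWER tends to $1-Q_k(p_0k\alpha)$, again by Theorem~\ref{main} with $S_n=\mathcal I_0$.
\end{remark}

\begin{remark}\label{rate}
The method also gives a rate. Let $0<\nu<(1-\gamma)/(1+\gamma)$ and $\gamma_\ell=\sup_{m\ge\ell}\rho_m$. Under \eqref{wd}, both procedures satisfy
\[
|FWER-\alpha|=O\Big(n^{1+\nu-\frac{2}{1+\gamma}}(\log n)^{\frac1{1+\gamma}}
+\gamma_{\lfloor n^\nu\rfloor}\log n+\frac{n-n_0}{n}+\frac1n\Big).
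\]
This is Remark~2 of \citet{DattaDey} if the exponent printed there as $\frac{1+\nu-2}{1+\gamma}$ is read as $1+\nu-\frac{2}{1+\gamma}$, the form that matches the restriction on $\nu$. It takes one further observation, given in Appendix~\ref{app:rate}, on which none of our theorems depends.
\end{remark}

\section{Power Analysis}\label{sec4}

Let $AnyPwr$ be the probability that some false null is rejected. If $\mu_i\ge\mu>0$ for all $i\in\mathcal I_1$, then
\begin{equation}\label{pwr}
1-AnyPwr\le\PP\Big(\max_{i\in\mathcal I_1}(X_i-\mu_i)\le c_n-\mu\Big).
\end{equation}
The case $\tau=\infty$ of Theorem~\ref{main} handles the right side and leads to the growth condition in Theorem~4.2 of \citet{DattaDey}.

\begin{theorem}\label{power}
Assume \eqref{wd}. Suppose that, for a fixed $\mu>0$, all non-null means are at least $\mu$ and $(n_1/n)\,e^{\mu\sqrt{2\log n}}\to\infty$. Then $AnyPwr\to1$ for Test Procedures~\ref{bon} and~\ref{sid}.
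\end{theorem}

\section{Extension to Both-sided Testing}\label{sec5}

Now let the alternatives be $H_{1i}:\mu_i\ne0$.

\begin{test}[Both-sided Adjusted Bonferroni and Sidak]\label{bs}
Take the cutoff sequence of Test Procedure~\ref{bon} or~\ref{sid}, and reject those $H_{0i}$ with $|X_i|>c_{2n}$.
\end{test}

Our argument asks only whether a residual is near the boundary of the rejection region. That boundary now has two points, so the union bound is doubled and nothing else changes.

\begin{theorem}\label{mainbs}
In the setting of Theorem~\ref{main}, denote the $k$-th largest of $|X_i|$, $i\in S_n$, by $L_n^k$. Then
\[
\lim_{n\to\infty}\PP(L_n^k\le u_n)=Q_k(2\tau).
\]
\end{theorem}

Since $2n\tail(c_{2n})\to\beta$, the choice $S_n=\mathcal I_0$, $u_n=c_{2n}$ and $k=1$ gives the limiting FWER.

\begin{theorem}\label{fwerbs}
Assume \eqref{wd} and $n_0/n\to p_0\in(0,1]$. Then the FWER of either version of Test Procedure~\ref{bs} tends to $1-(1-\alpha)^{p_0}$, which equals $\alpha$ when $p_0=1$.
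\end{theorem}

These two statements contain Theorems~5.1 and~5.2 of \citet{DattaDey}.

\section{Concluding Remarks}\label{sec6}

The asymptotic exactness of the adjusted Bonferroni and Sidak procedures can be proved without extreme value theory. The only property of the multivariate Normal law that we use is that regression residuals are Normal and independent of the regressor. The only limit theorem that we use is the convergence of the binomial distribution to the Poisson.

Of the three earlier routes, the shortest shares two things with ours: this binomial limit and the division into short and long lags. Its main ingredient, the comparison inequality, is replaced by Steps~1 and~2 of Appendix~\ref{app:main}. A union bound is then accurate enough, because each error term already carries the probability of one exceedance as a factor.

\appendix
\section*{Appendix}

\section{Proofs of the results in Section~\ref{sec3}}

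\subsection{Proof of Theorem~\ref{main}}\label{app:main}

First let $\tau<\infty$. Write $d=d_n$, $u=u_n$ and $p=\tail(u)$, so that $dp\to\tau$ and $u\to\infty$. The indices $i,j$ range over $S_n$, and $n$ is taken large.

\medskip
\noindent\textit{Step 1: A telescoping sum.}
Let $I_i=\ind\{X_i>u\}$, so that $M_n^k\le u$ exactly when $\sum_iI_i<k$. Let the $B_i$ be i.i.d.\ Bernoulli$(p)$ variables, independent of the Gaussian vector. The Poisson limit of the binomial distribution gives $\PP(\sum_iB_i<k)\to Q_k(\tau)$. It therefore suffices to show that
\[
\Delta:=\PP\Big(\sum_iI_i<k\Big)-\PP\Big(\sum_iB_i<k\Big)\longrightarrow0 .
\]
Put $T_i=\sum_{j<i}I_j+\sum_{j>i}B_j$. Exchanging one summand at a time,
\begin{equation}\label{tele}
\Delta=\sum_i\big[\PP(T_i+I_i<k)-\PP(T_i+B_i<k)\big]
=\sum_i\EE\big[(p-I_i)\,\ind\{T_i=k-1\}\big].
\end{equation}
The last equality holds because the indicators of the two events differ by $(B_i-I_i)\ind\{T_i=k-1\}$, and $B_i$ is independent of $T_i$.

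\medskip
\noindent\textit{Step 2: A regression.}
Fix $i$, and for $j<i$ put
\[
Y_j=X_j-\rho_{ij}X_i,\qquad h_j=|\rho_{ij}|(u+1).
\]
The vector $(Y_j)_{j<i}$ is jointly Gaussian with $X_i$ and uncorrelated with it, hence independent of it. So both
\[
T_i'=\sum_{j<i}\ind\{Y_j>u\}+\sum_{j>i}B_j
\qquad\text{and}\qquad
D_i=\big\{|Y_j-u|\le h_j\text{ for some }j<i\big\}
\]
are independent of $X_i$. In particular, $\EE[(p-I_i)\ind\{T_i'=k-1\}]=0$. Subtracting this from the $i$-th term of \eqref{tele}, we get
\begin{equation}\label{swap}
|\Delta|\le\sum_i\EE\big[\,|p-I_i|\,\ind\{T_i\ne T_i'\}\big].
\end{equation}
If $|X_i|\le u+1$ and $D_i$ fails, then $|X_j-Y_j|\le h_j<|Y_j-u|$ for every $j<i$. In that case $X_j$ and $Y_j$ lie on the same side of $u$, so $T_i=T_i'$. Since $|p-I_i|\le1$ and $\EE|p-I_i|\le2p$, the $i$-th term of \eqref{swap} is at most
\[
\EE|p-I_i|\cdot\PP(D_i)+\PP(|X_i|>u+1)\le2p\,\PP(D_i)+2p\,e^{-u},
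\]
where we used the first bound in \eqref{tails}. Consequently,
\begin{equation}\label{bound}
|\Delta|\le2dp\Big(\max_i\PP(D_i)+e^{-u}\Big).
\end{equation}

\medskip
\noindent\textit{Step 3: A union bound.}
Let $\kappa=(1-\gamma^2)^{-1/2}$ and $a=(1-\gamma)/2$. As $Y_j\sim N(0,1-\rho_{ij}^2)$, its density is at most $\kappa\phi$. For large $n$ we also have $u-h_j\ge u-\gamma(u+1)\ge au$. Hence
\[
\PP(D_i)\le\sum_{j<i}\PP(|Y_j-u|\le h_j)\le2\kappa\sum_{j<i}h_j\,\phi(u-h_j).
\]
Set $\ell=e^{a^2u^2/4}$ and $\delta=u(u+1)\sup_{m>\ell}\rho_m$. By \eqref{wd}, the supremum is $o(1/\log\ell)=o(u^{-2})$, so $\delta\to0$.
\begin{itemize}
\item At most $\ell$ terms have $i-j\le\ell$. For each of them, $h_j\phi(u-h_j)\le u\,\phi(au)\le u/\ell^2$.
\item For the other terms, $h_j\le\delta/u\le1/u$. The second bound in \eqref{tails} then gives $h_j\phi(u-h_j)\le(\delta/u)\,\phi(u-1/u)\le e^2\delta p$.
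\end{itemize}
It follows that
\begin{equation}\label{union}
\max_i\PP(D_i)\le2\kappa\big(u/\ell+e^2\delta\,dp\big)\longrightarrow0 .
\end{equation}
By \eqref{bound}, $\Delta\to0$. This proves the theorem for $0\le\tau<\infty$.

\medskip
Finally, let $\tau=\infty$. Fix $t\in(0,\infty)$ and, for large $n$, define $v_n$ by $d_n\tail(v_n)=t$. Eventually $u_n\le v_n$, so the finite case gives $\limsup_n\PP(M_n^k\le u_n)\le Q_k(t)$. Now let $t\to\infty$. \qed

\subsection{Proof of Remark~\ref{rate}}\label{app:rate}

Use the notation above with $S_n=\mathcal I_0$, $u=c_n$ and $k=1$. The standardized residuals $W_j=Y_j/(1-\rho_{ij}^2)^{1/2}$ are also independent of $X_i$, so \eqref{swap} remains true if they replace the $Y_j$ in $T_i'$. Let $F_{ij}$ be the event that exactly one of $X_j$ and $W_j$ exceeds $u$. Since $|p-I_i|\le I_i+p$,
\begin{equation}\label{pairs}
|\Delta|\le\sum_i\sum_{j<i}\big[\PP(F_{ij}\cap\{X_i>u\})+p\,\PP(F_{ij})\big].
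\end{equation}

We bound these terms by measuring angles, as in the quadrant formula of \citet{Sheppard}. Write $(X_i,W_j)=(R\cos\Theta,R\sin\Theta)$. Here $\Theta$ is uniform on the circle and independent of $R$, and $\PP(R>r)=e^{-r^2/2}$. With $\theta=\arcsin\rho_{ij}$, we have $X_j=R\sin(\Theta+\theta)$. Given $R$, the event $F_{ij}$ requires the arc between $\Theta$ and $\Theta+\theta$ to contain one of the at most two solutions $t$ of $R\sin t=u$. Thus
\[
\PP(F_{ij}\mid R)\le|\theta|/\pi\le|\rho_{ij}|/2 .
\]
On $F_{ij}$ we have $R>u$. If also $X_i>u$, then $X_i+W_j$ or $X_i+X_j$ exceeds $2u$. Both sums are at most $R\sqrt{2(1+|\rho_{ij}|)}$ by the Cauchy--Schwarz inequality, so $R^2/2>u^2/(1+|\rho_{ij}|)$. Lastly, $p\le\PP(R>u)=e^{-u^2/2}$. Substituting in \eqref{pairs},
\begin{equation}\label{berman}
|\Delta|\le\sum_i\sum_{j<i}\frac{|\rho_{ij}|}{2}\Big(e^{-u^2/(1+|\rho_{ij}|)}+e^{-u^2}\Big)
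\le\sum_i\sum_{j<i}|\rho_{ij}|\,e^{-u^2/(1+|\rho_{ij}|)} .
\end{equation}
Up to a constant factor, this is the usual comparison with an independent vector \citep{Berman, LiShao}, obtained here without interpolation.

The remaining estimate is Berman's. As $np\to\beta$, the bound $p\le e^{-u^2/2}$ gives $u^2=O(\log n)$, and \eqref{tails} then gives $e^{-u^2}=O(n^{-2}\log n)$. Put $q=\lfloor n^\nu\rfloor$. The pairs with $i-j<q$ contribute to \eqref{berman} at most
\[
n^{1+\nu}e^{-u^2/(1+\gamma)}=O\Big(n^{1+\nu-\frac2{1+\gamma}}(\log n)^{\frac1{1+\gamma}}\Big).
\]
The other pairs contribute at most $n^2\gamma_q\,e^{-u^2}e^{\gamma_qu^2}=O(\gamma_q\log n)$, because $\gamma_qu^2\to0$. To finish, note that $FWER=1-(1-p)^{n_0}-\Delta$, that $0\le(1-p)^{n_0}-(1-p)^n\le(n-n_0)p$, and that $(1-p)^n=1-\alpha+O(1/n)$ for both cutoffs. \qed

\section{Proofs of the results in Section~\ref{sec4}}

\subsection{Proof of Theorem~\ref{power}}

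Since $\phi(c_n+1)\le\tail(c_n)=O(1/n)$, we have $c_n\ge\sqrt{2\log n}-2$ for large $n$. Integrating $\phi(x-\mu)=e^{\mu x-\mu^2/2}\phi(x)$ over $x\ge c_n$ yields
\[
n_1\tail(c_n-\mu)\ge n_1e^{\mu c_n-\mu^2/2}\,\tail(c_n)
\ge e^{-2\mu-\mu^2/2}\cdot n\tail(c_n)\cdot\frac{n_1}{n}e^{\mu\sqrt{2\log n}}\longrightarrow\infty .
\]
In particular, $n_1\to\infty$. Apply Theorem~\ref{main} to $(X_i-\mu_i)_{i\in\mathcal I_1}$ with $u_n=c_n-\mu$, $k=1$ and $\tau=\infty$. It shows that the right side of \eqref{pwr} tends to zero. \qed

\section{Proofs of the results in Section~\ref{sec5}}

\subsection{Proof of Theorem~\ref{mainbs}}

Let $\tau<\infty$. In Appendix~\ref{app:main}, take $p=2\tail(u)$, so that $dp\to2\tau$. Use $|X_i|$ in the definition of $I_i$, and $|Y_j|$ in the definitions of $T_i'$ and $D_i$. Step~1 is unchanged. Step~2 still holds, since $\big||X_j|-|Y_j|\big|\le|X_j-Y_j|$ and $\tail(u)\le p$. In Step~3, the symmetry of $Y_j$ gives
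\[
\PP\big(\big||Y_j|-u\big|\le h_j\big)\le2\,\PP(|Y_j-u|\le h_j),
\]
so \eqref{union} holds with $4\kappa$ in place of $2\kappa$. Hence $\Delta\to0$ and $\PP(L_n^k\le u_n)\to Q_k(2\tau)$. If $\tau=\infty$, the levels $v_n$ used earlier give $\limsup_n\PP(L_n^k\le u_n)\le Q_k(2t)$ for every finite $t>0$, so the limit is zero. \qed

\end{document}
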